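# How Many Values Determine a Successive Rough Set Approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopaulsingh showed how to decompose a double successive rough set approximation on an $n$-element set when all $2^n$ of its values are given. We ask how much of this table can be left out, assuming that the order of the lower and upper approximations is known and that a decomposition exists. For $L_2L_1$ and $U_2U_1$, exactly $n$ values are needed when $n\ge3$. For $U_2L_1$ and $L_2U_1$, the least number of inputs, fixed in advance, whose values determine every operator lies between $\varphi^n/3$ and $3n\varphi^n$ for large $n$, where $\varphi$ is the golden ratio. For three or more approximations, not all of the same kind, at least $2^n-n-2$ fixed inputs are needed. We also treat deterministic algorithms that choose their inputs adaptively. They need $(1+o(1))\,n\log_2n$ values for $U_2L_1$, but $3^{n/6}$ for $L_3U_2L_1$ and $3^{n/3}$ for $U_3L_2L_1$, where the last two bounds are tight up to polynomial factors.

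**Keywords:** Successive Approximations · Partially Defined Operators · Query Complexity · Golden Ratio

## 1 Partially Defined Successive Approximations

Suppose that a system passes each subset of a finite set $V$ through several rough set approximations, each based on its own hidden equivalence relation. For two approximations, Gopaulsingh [9, 10] gave algorithms that recover suitable relations from the outputs, and characterised when these relations are unique. Those results take the operator to be fully defined, so the input is a table with $2^n$ rows, where $n=|V|$. Two equivalence relations can be described by $O(n\log n)$ bits, and one might hope that a small part of the table would do. We will find out how far this assumption can be weakened.

We describe an operator by its *type*, a word such as $UL$ for $U_2L_1$. We assume throughout that the type is known and that the operator really has that type. The inputs may either be fixed in advance, or be chosen one at a time by a deterministic algorithm. We count only the values used, and not the computing time. For large $n$, the numbers needed for all types of length two or three are as follows, where $\varphi=(1+\sqrt5)/2$.

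| Type | Inputs fixed in advance | Inputs chosen adaptively |
|---|---|---|
| $LL,\ UU,\ LLL,\ UUU$ | $n$ | $n$ |
| $UL,\ LU$ | between $\varphi^n/3$ and $3n\varphi^n$ | $n\log_2n-n\log_2\log_2n+O(n)$ |
| $UUL,\ LLU$ | $2^n-O(n)$ | $n\log_2n-n\log_2\log_2n+O(n)$ |
| $LUL,\ ULU$ | $2^n-O(n)$ | between $3^{\lfloor n/6\rfloor}$ and $O(n^33^{n/6})$ |
| $ULL,\ LUU$ | $2^n-O(n)$ | between $3^{\lfloor n/3\rfloor}$ and $O(n^23^{n/3})$ |

The main results are the three rates $\varphi$, $3^{1/6}$ and $3^{1/3}$, each with matching upper and lower bounds. The lower bound involving $\varphi$ holds even among operators with a unique decomposition. The entries $n$ and $n\log_2n$ come from standard arguments and are included for comparison. Lastly, we consider longer types. We list those for which polynomially many adaptive values suffice. We also show that each fixed type has an adaptive growth rate below 2, although these rates come arbitrarily close to 2.

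The closest earlier work is in exact learning. An output of $U_2L_1$ is non-empty exactly when the input contains a class of the first relation. This is an edge-detecting query, studied for matchings in [2] and for hypergraphs in [1, 4]. Balkanski, Hanguir and Wang [5] considered hypergraphs with disjoint edges of arbitrary sizes. They gave adaptive algorithms, and showed that polynomially many non-adaptive queries do not suffice, without determining the growth rate. Example 5.1 uses their idea of masking large edges by small ones.

Our adaptive lower bounds for three approximations follow Angluin's method of hiding one extra term in a monotone formula [3]; see also [4]. The groups of three come from the extremal example of Moon and Moser [14]. The matching upper bounds rest on a constraint specific to successive approximations: a class of one relation cannot meet more classes of the next relation than it has elements. We know of no earlier bounds on the number of values needed to decompose these operators.

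## 2 Basic Concepts

Let $V$ be a set with $|V|=n\ge3$. For an equivalence relation $E$ on $V$, the lower and upper approximations of $X\subseteq V$ are [15]

$$L(X)=\{x:[x]_E\subseteq X\},\qquad U(X)=\{x:[x]_E\cap X\ne\emptyset\}.$$

A set is *$E$-exact* if it is a union of classes of $E$. Both operators are monotone, $U$ preserves unions, and $L(V\setminus X)=V\setminus U(X)$. The relation with the single class $V$ is called *full*. When we specify a relation by listing classes, all elements not mentioned form singleton classes.

**Definition 2.1.** A *type* is a word $w=W_k\cdots W_1$ in the letters $L$ and $U$, with $k\ge2$. An operator $F:\mathscr P(V)\to\mathscr P(V)$ has type $w$ if there are equivalence relations $E_1,\dots,E_k$ such that $F=W_k\circ\dots\circ W_1$, with $W_i$ based on $E_i$. The tuple $(E_1,\dots,E_k)$ is a *solution* of $F$. We write $L_i$ and $U_i$ for the approximations based on $E_i$.

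**Definition 2.2.** A family $\mathcal T\subseteq\mathscr P(V)$ is *determining* for $w$ if any two distinct operators of type $w$ differ on some member of $\mathcal T$. The least size of such a family is $t_w(n)$.

**Definition 2.3.** A *query* asks for one value $F(X)$. We write $q_w(n)$ for the least worst-case number of queries with which a deterministic adaptive algorithm identifies an unknown operator of type $w$.

A solution determines its operator, and a solution of a known operator can be found by exhaustive search. So $t_w(n)$ and $q_w(n)$ are also the numbers of values needed to produce a solution. Every operator of type $w$ fixes $\emptyset$ and $V$, and hence

$$q_w(n)\le t_w(n)\le2^n-2.$$

## 3 Properties of Successive Approximations

**Proposition 3.1.** *Interchanging $L$ and $U$ throughout $w$ leaves $t_w(n)$ and $q_w(n)$ unchanged. Inserting letters into $w$ cannot decrease either number.*

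*Proof.* For the first statement, replace $F$ by $X\mapsto V\setminus F(V\setminus X)$, as in Sections 5 and 7 of [9]. For the second, base the inserted letters on the identity relation. ∎

The next lemma is the usual teaching-set argument [3, 8].

**Lemma 3.1.** *Let $F_0,F_1,\dots,F_N$ have type $w$. If the families $\{X:F_i(X)\ne F_0(X)\}$, for $1\le i\le N$, are non-empty and pairwise disjoint, then $q_w(n)\ge N$.*

*Proof.* Run the algorithm on $F_0$. If it queries no member of the $i$th family, then it receives the same answers on $F_i$, and it is wrong about one of the two operators. ∎

**Lemma 3.2.** *An $E_1$-exact set $B$ meets $U_1(C)$ for at most $|B|$ classes $C$ of $E_2$.*

*Proof.* Since $B$ is exact, it meets $U_1(C)$ only if it meets $C$. The classes $C$ are pairwise disjoint. ∎

We will use two further facts. First, $b\le3^{b/3}$ for every positive integer $b$. Second, suppose that a property of subsets is preserved by taking supersets. A set with the property can be shrunk to a minimal one using at most $n$ tests, by trying to remove each element in turn. Similarly, a set without the property can be enlarged to a maximal one using at most $n$ tests.

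## 4 Decomposing $L_2L_1$ and $U_2U_1$ Approximations

**Theorem 4.1.** *If $w=L^k$ or $w=U^k$ with $k\ge2$, then $q_w(n)=t_w(n)=n$.*

*Proof.* By Proposition 3.1 we may take $w=U^k$. These operators preserve unions, so the $n$ singletons form a determining family.

For the lower bound it is enough to take $k=2$. Let $F_0$ be based on two full relations. For each $v\in V$ choose $u\ne v$, and let $F_v$ be based on

$$E_1=\{\{v\},\,V\setminus\{v\}\},\qquad E_2=\{\{u,v\},\,V\setminus\{u,v\}\}.$$

Then $F_v(\{v\})=\{u,v\}\ne V$. If $X$ has an element other than $v$, then $U_1(X)$ meets both classes of $E_2$, so $F_v(X)=V$. Thus $F_v$ differs from $F_0$ only at $\{v\}$, and Lemma 3.1 applies. ∎

## 5 Decomposing $U_2L_1$ and $L_2U_1$ Approximations

By duality it is enough to consider $F=U_2L_1$. Here

$$F(X)=\bigcup\{U_2(A):A\text{ is a class of }E_1,\ A\subseteq X\}.\tag{1}$$

In particular, $F(X)\ne\emptyset$ if and only if $X$ contains a class of $E_1$. We begin with two operators that are hard to tell apart.

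**Example 5.1.** Let $A$ and $B$ be disjoint non-empty sets with $S=V\setminus(A\cup B)\ne\emptyset$. Let $E_2$ be full. Let $E_1$ have the classes $A$ and $B$, and let $E_1'$ have the class $A\cup B$. In both relations the elements of $S$ are singletons.

The operators generated by $(E_1,E_2)$ and $(E_1',E_2)$ differ at $A$. Both return $V$ on any set that meets $S$, and both return $\emptyset$ on a subset of $A\cup B$ that contains neither $A$ nor $B$. So they can differ at $X$ only if

$$A\subseteq X\subseteq A\cup B\quad\text{or}\quad B\subseteq X\subseteq A\cup B.\tag{2}$$

Each of the two operators has a unique solution. Indeed, the classes of the first relation are the minimal sets with non-empty output. The output $V$ on $\{s\}$, for $s\in S$, then forces the second relation to be full.

### 5.1 A Fibonacci Lower Bound

Let $\mathrm{Fib}_1=\mathrm{Fib}_2=1,\ \mathrm{Fib}_3=2,\dots$ be the Fibonacci numbers. We recall that $\sum_{0\le a\le n/2}\binom{n-a}{a}=\mathrm{Fib}_{n+1}$. The proof below uses a random ordering in the manner of Lubell [13].

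**Theorem 5.1.** *Suppose that any two distinct operators of type $UL$ that have unique solutions differ on some member of $\mathcal T$. Then $|\mathcal T|\ge\frac12\mathrm{Fib}_{n+1}-1$.*

*Proof.* Fix $a$ with $1\le a<n/2$, and choose $(A,B)$ uniformly among the ordered pairs of disjoint $a$-element sets. By Example 5.1, some $X\in\mathcal T$ satisfies (2). The two alternatives in (2) are symmetric, so

$$\sum_{X\in\mathcal T}\Pr[A\subseteq X\subseteq A\cup B]\ge\frac12.$$

The event in this sum says that $A=X\setminus B$. Given $B$, the set $A$ is uniform among $\binom{n-a}{a}$ sets. Therefore

$$\sum_{X\in\mathcal T}\Pr\big[\,|X\setminus B|=a\,\big]\ge\frac12\binom{n-a}{a}.\tag{3}$$

Now order $V$ uniformly at random, and let $B_a$ consist of the first $a$ elements. Then $B_a$ has the distribution of $B$ in (3). For fixed $X$, the quantity $|X\setminus B_a|-a$ is strictly decreasing in $a$, so it vanishes for at most one $a$. Hence $\sum_a\Pr[\,|X\setminus B_a|=a\,]\le1$. Summing (3) over $a$ gives

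$$|\mathcal T|\ge\frac12\sum_{1\le a<n/2}\binom{n-a}{a}\ge\frac12(\mathrm{Fib}_{n+1}-2).\qquad∎$$

### 5.2 A Matching Upper Bound

We next show that Example 5.1 is the worst case, up to a factor $O(n)$.

**Lemma 5.1.** *For large $n$ there is a family $\mathcal T$ of at most $3n\varphi^n$ sets with the following properties.*

*(i) If $A$ and $S$ are disjoint and $2|A|+|S|\le n+2$, then some $X\in\mathcal T$ contains $A$ and is disjoint from $S$.*

*(ii) If $A,B_1,\dots,B_r$ are pairwise disjoint and every $|B_i|\ge2$, then some $X\in\mathcal T$ contains $A$ and contains no $B_i$.*

*Proof.* Form a random set by including each element independently with probability $\varphi^{-2}$. An element is then omitted with probability $1-\varphi^{-2}=\varphi^{-1}$. A given requirement in (i) is met with probability $\varphi^{-2|A|-|S|}\ge\varphi^{-n-2}$, and there are at most $3^n$ requirements. With $\lceil1.1\,n\varphi^{n+2}\rceil$ independent sets, the probability that some requirement fails is at most $3^ne^{-1.1n}<1$.

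For (ii), include each element with probability $2^{-1/2}$. A given requirement is met with probability at least $2^{-|A|/2}2^{-r}\ge2^{-n/2}$, because $|A|+2r\le n$. There are at most $(n+2)^n$ requirements, so $O(2^{n/2}n\log n)$ sets suffice.

Take the union of the two families. Since $1.1\varphi^2<3$ and $\sqrt2<\varphi$, it has the stated size for large $n$. ∎

**Theorem 5.2.** *A family $\mathcal T$ with properties (i) and (ii) is determining for $UL$.*

*Proof.* Let $F$ and $F'$ have solutions $(E_1,E_2)$ and $(E_1',E_2')$, and suppose that they agree on $\mathcal T$. Write $U_2'$ for the upper approximation based on $E_2'$.

**Claim 1:** $E_1=E_1'$.

Suppose not. Let $A$ be a smallest set that is a class of exactly one of the two relations, say of $E_1$, and put $a=|A|$. Let $W$ be the complement of the union of their common classes. The two relations partition $W$ in different ways, into classes of size at least $a$. One of them therefore has at least two classes in $W$, so $|W|\ge2a$.

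No class of $E_1'$ is a subset of $A$. The common classes are disjoint from $A$, and the others differ from $A$ and are at least as large. Form $S$ by choosing one element outside $A$ from each class of $E_1'$. Then

$$|S|\le n-|W|+\frac{|W|}{a}\le n-2a+2.$$

By (i), some $X\in\mathcal T$ contains $A$ and avoids $S$. Then $F(X)\ne\emptyset=F'(X)$, a contradiction.

From now on, let $A$ be a largest class of $E_1$.

**Claim 2:** $U_2(B)=U_2'(B)$ for every class $B\ne A$ of $E_1$.

Form $S$ by choosing one element from each class other than $B$. Then $|S|\le1+n-|A|-|B|\le n+1-2|B|$. By (i), some $X\in\mathcal T$ contains $B$ and no other class. By (1), $U_2(B)=F(X)=F'(X)=U_2'(B)$.

**Claim 3:** $U_2(A)=U_2'(A)$.

Suppose not. By symmetry we may take $y\in U_2(A)\setminus U_2'(A)$. Choose $z\in A\cap[y]_{E_2}$. The class $[y]_{E_2'}$ does not meet $A$, so it differs from $[z]_{E_2'}$.

Let $B_1,\dots,B_r$ be the classes of $E_1$ that meet $[y]_{E_2'}$. None of them is $A$. By Claim 2, $y\in U_2'(B_i)=U_2(B_i)$. This set is $E_2$-exact, so it also contains $z$. Thus $B_i$ meets both $[y]_{E_2'}$ and $[z]_{E_2'}$, and so $|B_i|\ge2$. By (ii), some $X\in\mathcal T$ contains $A$ and none of the $B_i$. Then $y\in F(X)\setminus F'(X)$, a contradiction.

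The three claims and (1) give $F=F'$. ∎

Since $\mathrm{Fib}_{n+1}\sim\varphi^{n+1}/\sqrt5$ and $\varphi/(2\sqrt5)>1/3$, Theorems 5.1 and 5.2 combine as follows.

**Theorem 5.3.** *For all large $n$,*

$$\varphi^n/3\ \le\ t_{UL}(n)=t_{LU}(n)\ \le\ 3n\varphi^n.$$

**Remark 5.1.** The saving over $2^n$ depends on the fact that the classes of a relation cover $V$. For arbitrary families of disjoint edges, as in [5], every non-empty set $A$ must be queried by a deterministic non-adaptive algorithm. To see this, take the singletons outside $A$ as edges. Adding the edge $A$ changes the answer only at $A$.

### 5.3 Choosing the Inputs Adaptively

The following is an application of group testing by bisection; compare [11].

**Proposition 5.1.** *If $w=U^jL$ or $w=L^jU$ with $j\ge1$, then $q_w(n)=n\log_2n-n\log_2\log_2n+O(n)$.*

*Proof.* Take $w=U^jL$. As in (1), $F(X)$ is the union of the non-empty sets $F(A)$ over the classes $A\subseteq X$ of $E_1$.

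With $n$ queries, find a maximal set $I$ with $F(I)=\emptyset$. It omits exactly one element of each class. Let $v\notin I$ have class $A$. For $Z\subseteq I$, we have $F((I\setminus Z)\cup\{v\})=\emptyset$ if and only if $Z$ meets $A$.

Divide $I$ into $g=\lceil\frac12\log_2n\rceil$ parts of size at most $\lceil n/g\rceil$. In each part, repeatedly test whether an undiscovered element of $A$ remains, and if so find one by bisection. This uses at most $g+(|A|-1)h$ queries, where $h=1+\lceil\log_2\lceil n/g\rceil\rceil$. For large $n$ we have $g\le h$, so all classes are found with at most $nh$ queries. Querying each class then determines $F$. The total is at most $nh+2n$, as required.

For the lower bound, let $E_2$ be full. Each query has two possible answers, and different relations $E_1$ give different operators. There are at least $m^{n-m}$ relations, obtained by assigning all other elements to $m$ fixed representatives. Thus $q_w(n)\ge(n-m)\log_2m$. Now take $m=\lceil n/\log_2n\rceil$. ∎

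## 6 Decomposing Triple Approximations

Up to duality, the triple types that use both letters are $UUL$, $ULL$ and $LUL$. The definitions give

$$y\in U_3L_2L_1(X)\iff U_1(C)\subseteq X\text{ for some class }C\text{ of }E_2\text{ meeting }[y]_{E_3},\tag{4}$$

$$y\in L_3U_2L_1(X)\iff L_1(X)\text{ meets every class }C\text{ of }E_2\text{ meeting }[y]_{E_3}.\tag{5}$$

### 6.1 Inputs Fixed in Advance

**Theorem 6.1.** *If $w$ has length at least three and uses both letters, then $t_w(n)\ge2^n-n-2$.*

*Proof.* By Proposition 3.1 we may assume that $w$ ends in $L$, and then delete letters until it is $UUL$, $ULL$ or $LUL$. In each case we give $2^n-n-2$ sets $A$ for which two operators differ only at $A$. Every determining family must contain these sets. Put $S=V\setminus A$, and let $E_1$ have the class $A$, with all other classes singletons.

*Type $UUL$.* Let $1\le|A|\le n-2$ and $s\in S$. Let $E_2=\{A,S\}$. Compare $E_3=\{A\cup\{s\},\,S\setminus\{s\}\}$ with the full relation. Both operators return $V$ if $X$ meets $S$, and $\emptyset$ if $X\subsetneq A$. At $A$ they return $A\cup\{s\}$ and $V$ respectively.

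In the other two cases let $2\le|A|\le n-1$, choose $a\in A$ and $s\in S$, and let $E_3$ be full. All outputs are then $\emptyset$ or $V$.

*Type $ULL$.* Compare the relation $E_2$ having the classes $A\setminus\{a\}$ and $\{a,s\}$ with the one having the class $A\cup\{s\}$. By (4), both operators return $V$ if $X$ meets $S\setminus\{s\}$. Otherwise, the first returns $V$ exactly when $A\subseteq X$, and the second exactly when $A\cup\{s\}\subseteq X$.

*Type $LUL$.* Compare $E_2=\{A\setminus\{a\},\,S\cup\{a\}\}$ with $E_2=\{A,S\}$. By (5), the first operator returns $V$ exactly when $A\subseteq X$, and the second exactly when $A\subsetneq X$. ∎

### 6.2 Adaptive Decomposition of $U_3L_2L_1$

**Proposition 6.1.** $q_{ULL}(n)\ge3^{\lfloor n/3\rfloor}$.

*Proof.* Let $m=\lfloor n/3\rfloor$ and fix disjoint triples $Q_1,\dots,Q_m$. Let $E_3$ be full. For $F_0$, let $E_1$ be the identity and let $E_2$ have the classes $Q_i$. By (4), $F_0(X)=V$ if $X$ contains some $Q_i$ or an element outside all the triples. Otherwise $F_0(X)=\emptyset$.

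For each $v=(v_1,\dots,v_m)\in Q_1\times\dots\times Q_m$, write $Q_i=\{v_i,a_i,b_i\}$. Define $F_v$ by giving $E_1$ the classes $\{a_i,b_i\}$, and giving $E_2$ the classes $\{v_i,a_i\}$ together with $\{b_1,\dots,b_m\}$. Then

$$U_1(\{v_i,a_i\})=Q_i,\qquad U_1(\{b_1,\dots,b_m\})=\bigcup_i(Q_i\setminus\{v_i\}).$$

By (4), $F_v$ differs from $F_0$ only at the last of these sets. Lemma 3.1 now applies with $N=3^m$. ∎

For the upper bound we treat each $y\in V$ separately. Call $X$ *true* if $y\in F(X)$. By (4), each minimal true set has the form $U_1(C)$ for a class $C$ of $E_2$. So there are at most $n$ of them, and they are $E_1$-exact.

**Algorithm 6.1: For Finding the Minimal True Sets**

Begin with an empty list $\mathcal K$.

**1.** Group together the elements of $V$ that belong to the same members of $\mathcal K$, as in step 3 of Algorithm 4.1 of [9]. Call the resulting classes *atoms*. An atom is *shared* if it lies in at least two members of $\mathcal K$, and *private* if it lies in exactly one. Each member contains at most one private atom. Mark one element of each shared atom.

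**2.** Form all sets $Y$ obtainable as follows. From each shared atom, take either nothing or one unmarked element. Then, for each member of $\mathcal K$ not yet met, take one element of its private atom. Discard the choice if a required private atom does not exist. Query $V\setminus Y$ for every resulting $Y$.

**3.** If one of these sets is true, shrink it to a minimal true set, add this to $\mathcal K$, and return to step 1. Otherwise stop.

**Theorem 6.2.** *Algorithm 6.1 finds all minimal true sets. Consequently,*

$$3^{\lfloor n/3\rfloor}\le q_{ULL}(n)=O(n^23^{n/3}).$$

*Proof.* Every $Y$ meets every member of $\mathcal K$, so a set found in step 3 is new.

Conversely, suppose that $T\notin\mathcal K$ is a minimal true set. We show that some $Y$ avoids $T$, so that the algorithm does not stop. Let $B$ be a shared atom with $B\not\subseteq T$. Then $B\setminus T$ is non-empty and $E_1$-exact, and it meets two distinct sets of the form $U_1(C)$. Lemma 3.2 gives $|B\setminus T|\ge2$. So we can take an unmarked element of $B\setminus T$. Do this for every such $B$, and take nothing from the shared atoms inside $T$.

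If $T'\in\mathcal K$ has not yet been met, then all its shared atoms lie in $T$. Since $T'\not\subseteq T$, it has a private atom with an element outside $T$, and we take that element. The resulting $Y$ avoids $T$.

In step 2, each shared or private atom $B$ offers at most $|B|$ choices. The number of sets $Y$ is thus at most $\prod_B|B|\le3^{n/3}$. There are at most $n+1$ passes, each using at most $3^{n/3}+n$ queries. Running the algorithm for every $y$ determines $F$ and gives the upper bound. The lower bound is Proposition 6.1. ∎

### 6.3 Adaptive Decomposition of $L_3U_2L_1$

**Proposition 6.2.** $q_{LUL}(n)\ge3^{\lfloor n/6\rfloor}$.

*Proof.* Let $m=\lfloor n/6\rfloor$. We may assume that $m\ge1$. Give $E_1$ the disjoint classes $P_{ij}=\{a_{ij},b_{ij}\}$, for $1\le i\le m$ and $1\le j\le3$. Put $Q_i=P_{i1}\cup P_{i2}\cup P_{i3}$ and $R=V\setminus\bigcup_iQ_i$. Let $E_3$ be full.

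For $F_0$, give $E_2$ the classes $Q_i$. By (5), $F_0(X)=V$ exactly when $X$ contains $R$ and at least one pair from each $Q_i$.

For $\sigma\in\{1,2,3\}^m$, put $C_\sigma=\{b_{ij}:j\ne\sigma_i\}$. Define $F_\sigma$ by giving $E_2$ the classes $C_\sigma$ and $Q_i\setminus C_\sigma$. The set $Q_i\setminus C_\sigma$ still meets all three pairs of $Q_i$. So the only additional condition for the output $V$ is that $X$ contain some $P_{ij}$ with $j\ne\sigma_i$. It follows that

$$F_\sigma(X)\ne F_0(X)\iff L_1(X)=R\cup\bigcup_iP_{i\sigma_i}.$$

These $3^m$ families are non-empty and pairwise disjoint, and Lemma 3.1 applies. ∎

The upper bound needs a counting lemma. A *transversal* of a list of sets is a set that meets each of them. The proof is a weighted branching argument of the kind used in [6].

**Lemma 6.1.** *Let $\mathcal H$ be a finite list of finite sets, and put $\mu=|\bigcup\mathcal H|+\sum_{H\in\mathcal H}|H|$. Then $\mathcal H$ has at most $3^{\mu/6}$ minimal transversals.*

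*Proof.* We use induction on $\mu$. If $\emptyset\in\mathcal H$, there is no transversal. If the members are non-empty and pairwise disjoint, then $\mu=2\sum|H|$ and the number of minimal transversals is $\prod|H|\le3^{\mu/6}$. This includes the empty list.

Otherwise, some $v$ lies in at least two members. Form $\mathcal H_0$ by deleting $v$ from every member, and form $\mathcal H_1$ by deleting the members that contain $v$. A minimal transversal that avoids $v$ is a minimal transversal of $\mathcal H_0$. If a minimal transversal $D$ contains $v$, then $D\setminus\{v\}$ is a minimal transversal of $\mathcal H_1$.

If $\{v\}\in\mathcal H$, only the second case occurs, and we apply induction to $\mathcal H_1$. If not, every member containing $v$ has at least two elements. Then $\mu$ falls by at least 3 in passing to $\mathcal H_0$, and by at least 5 in passing to $\mathcal H_1$. The result follows because $3^{-3/6}+3^{-5/6}<0.578+0.401<1$. ∎

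Again fix $y\in V$. Let $\mathcal C$ be the set of classes of $E_2$ that meet $[y]_{E_3}$. Call $Y$ *blocking* if $y\notin F(V\setminus Y)$, which one query decides. By (5),

$$Y\text{ is blocking}\iff C\subseteq U_1(Y)\text{ for some }C\in\mathcal C.\tag{6}$$

In particular, every maximal non-blocking set is $E_1$-exact.

The algorithm will maintain a partition $\Pi$ of $V$ into $E_1$-exact *cells*. A *clause* is a minimal set $K$ of cells whose union is blocking. A *selection* from $K$ consists of one element from each of its cells.

**Lemma 6.2.** *There are at most $n$ clauses. A cell $B$ belongs to at most $|B|$ clauses. For each clause $K$, the set $\bigcup K$ contains at most $n/|K|$ members of $\mathcal C$.*

*Proof.* A union of cells is exact, so by (6) it is blocking exactly when it contains a member of $\mathcal C$. Let $K$ be a clause and let $C\in\mathcal C$ lie in $\bigcup K$. By minimality, $K$ is precisely the set of cells that meet $C$. Hence $C$ determines $K$, and $|C|\ge|K|$. All three statements follow because the members of $\mathcal C$ are pairwise disjoint. ∎

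**Algorithm 6.2: For Finding the Blocking Sets**

Begin with $\Pi=\{V\}$.

**1.** Let $\mathcal K$ be an empty list of clauses.

**2.** Call a cell $B$ *saturated* if it belongs to $|B|$ members of $\mathcal K$. Let $\mathcal H$ consist of the members of $\mathcal K$ that have no saturated cell. For each minimal transversal $D$ of $\mathcal H$, let $K_D$ be the set of unsaturated cells not in $D$, and test whether $\bigcup K_D$ is blocking. If it is for some $D$, shrink $K_D$ to a clause, add that clause to $\mathcal K$, and repeat this step.

**3.** For each $K\in\mathcal K$, fix one selection, and test all selections that differ from it in at most $\sqrt n$ cells. If all the tested selections are blocking, stop. Report that a set is blocking exactly when it meets every cell of some $K\in\mathcal K$.

**4.** Otherwise, enlarge a non-blocking selection to a maximal non-blocking set $M$. Split each cell into its parts inside and outside $M$, discard empty parts, and return to step 1.

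**Theorem 6.3.** *Algorithm 6.2 correctly determines the blocking sets. Consequently,*

$$3^{\lfloor n/6\rfloor}\le q_{LUL}(n)=O(n^33^{n/6}).$$

*Proof.* We first check steps 2 and 3.

**Claim 1:** Step 2 finds all clauses, using at most $(n+1)(3^{n/6}+n)$ queries.

Every member of $\mathcal K$ has a cell that is saturated or lies in $D$. So a clause inside $K_D$ is new.

Conversely, let $K\notin\mathcal K$ be a clause. By Lemma 6.2 it has no saturated cell. Since distinct clauses are incomparable, $\Pi\setminus K$ is a transversal of $\mathcal H$. It contains a minimal transversal $D$, and then $K\subseteq K_D$. So the step continues until all clauses have been found.

Each cell $B$ occurring in $\mathcal H$ is unsaturated, so it lies in at most $|B|-1$ members. It therefore contributes at most $|B|$ to the quantity $\mu$ of Lemma 6.1. Hence $\mu\le n$, and each repetition uses at most $3^{n/6}+n$ queries. The step is performed at most $n+1$ times.

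**Claim 2:** If a clause $K$ has a non-blocking selection, then step 3 finds one.

Let $Y$ be a non-blocking selection. For each $C\in\mathcal C$ inside $\bigcup K$, choose an element of $C\setminus U_1(Y)$, and record the cell containing it. By Lemma 6.2, the number of recorded cells is at most $\min(|K|,n/|K|)\le\sqrt n$.

Let $Y'$ agree with $Y$ on the recorded cells, and with the fixed selection elsewhere. Then $Y'$ is tested. Since the cells are exact, $U_1(Y')$ lies in $\bigcup K$ and agrees with $U_1(Y)$ inside every recorded cell. Thus it contains no member of $\mathcal C$, and $Y'$ is non-blocking by (6). This proves the claim.

Suppose that the algorithm stops. By the two claims, every selection from every clause is blocking. So any set that meets all the cells of a clause is blocking. Conversely, the cells met by a blocking set have a blocking union, so they include a clause. The report is therefore correct.

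In step 4, the set $M$ is $E_1$-exact, so the new cells are exact. Moreover, $M$ is not a union of old cells. If it were, then it would contain $\bigcup K$ for the clause $K$ from which the selection came, and would be blocking. Hence the number of cells increases, and there are at most $n$ passes through the algorithm.

Step 3 uses at most $n(n+1)^{\sqrt n}$ queries and step 4 at most $n$. Running the algorithm for every $y$ therefore determines $F$ with at most

$$n^2\left[(n+1)(3^{n/6}+n)+n(n+1)^{\sqrt n}+n\right]=O(n^33^{n/6})$$

queries. The lower bound is Proposition 6.2. ∎

## 7 Decomposing Longer Approximations

The preceding results already separate the polynomial types from the exponential ones.

**Corollary 7.1.** *For a fixed type $w$, the number $q_w(n)$ is bounded by a polynomial if and only if $w$ has one of the forms $L^k$, $U^k$, $U^jL$, $L^jU$. For every other type, $q_w(n)\ge3^{\lfloor n/6\rfloor}$.*

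*Proof.* The listed types are covered by Theorem 4.1 and Proposition 5.1. For any other type, we may assume that the last letter is $L$. The remaining letters then include both $U$ and $L$, so deleting letters gives $ULL$ or $LUL$. Apply Propositions 3.1, 6.1 and 6.2. ∎

We finish by asking whether an adaptive algorithm ever needs almost the whole table. We use the following consequence of Theorem 1.2 of Impagliazzo, Matthews and Paturi [12].

> For fixed $c$ and $d$ there is $\delta>0$ with the following property. If a Boolean function of $n$ variables is computed by a depth-$d$ circuit with at most $cn$ AND and OR gates of unbounded fan-in, then $\{0,1\}^n$ can be partitioned into $O(2^{(1-\delta)n})$ subcubes on each of which the function is constant.

**Theorem 7.1.** *(i) For every type $w$ there is $\varepsilon>0$ such that $q_w(n)\le(2-\varepsilon)^n$ for all large $n$.*

*(ii) For every $0<\varepsilon<1$ there is a type $w$ such that $q_w(n)\ge(2-\varepsilon)^n$ for all large $n$.*

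*Proof.* We identify sets with assignments of 0 and 1 to the elements of $V$.

(i) Fix $y$, and call $X$ true if $y\in F(X)$ and false otherwise. This monotone function is computed by a circuit with one gate for each class of each relation. It has depth $k$ and at most $kn$ gates, where $k$ is the length of $w$. Take a partition into subcubes as above. A minimal true set is the least member of its subcube, and a maximal false set is the greatest member of its subcube. So there are $O(2^{(1-\delta)n})$ such sets altogether.

We find them by the standard procedure [7]. Choose a set that neither contains a known minimal true set nor lies in a known maximal false set. Query it, and shrink or enlarge it according to the answer. This finds a new set of one of the two kinds with at most $n+1$ queries. When no choice remains, the function is known. Repeating for every $y$ uses $O(n^22^{(1-\delta)n})$ queries.

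(ii) Fix $b\ge1$, and let $m=\lfloor(n-1)/(2b+4)\rfloor$, with $n$ large. Choose $m$ disjoint groups. Group $i$ consists of a set $D_i$ of $2b$ data elements and four working elements $z_i,c_i,p_i,s_i$. Choose one further element $g$, and put $Z=V\setminus\bigcup_iD_i$.

Write $U[C]$ and $L[C]$ for the approximations based on the relation with the class $C$ and all other classes singletons. They replace all values on $C$ by their maximum and their minimum respectively. Operations with the same letter on disjoint sets can be performed as one approximation.

Fix $b$-element sets $T_i\subseteq D_i$. Our operator begins with $U[Z]$ and ends with $U[V]$, and no step in between involves $g$. Its output is therefore $V$ whenever $X$ meets $Z$. We describe the intermediate steps assuming that $X$ avoids $Z$, so that all working elements start at 0.

Within a group, $L[\{c,z\}]$ followed by $U[\{c,x\}]$ copies the value of a data element $x$ to $c$, and changes nothing else. We can copy to $p$ in the same way. Following a copy to $c$ by $L[\{c,p\}]$ replaces the value of $p$ by the minimum of the values of $p$ and $x$. So, for any non-empty set $T$ of data elements, we can make $p$ record whether $T\subseteq X$, while changing only $c$ and $p$. The sequence of letters used depends only on $|T|$.

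Do this for each $(b+1)$-element subset of $D_i$, each time followed by $U[\{p_i,s_i\}]$. Then $s_i$ records whether $|X\cap D_i|>b$. Next do it once for $T_i$. All groups are processed in parallel.

Now apply $L[\{p_1,\dots,p_m\}]$. Then apply $L[C]$, where $C$ consists of all elements except $g$, the $p_i$ and the $s_i$. This sets $C$ to 0, since $z_1\in C$. After the final $U[V]$, the output is $V$ exactly when

$$X\cap Z\ne\emptyset,\quad\text{or}\quad|X\cap D_i|>b\text{ for some }i,\quad\text{or}\quad\bigcup_iT_i\subseteq X.$$

Adding the $p_i$ to $C$ removes the third alternative, and gives an operator $F_0$ that does not depend on the $T_i$. All these operators have the same type $w$, which depends only on $b$. The operator for $T_1,\dots,T_m$ differs from $F_0$ only at $\bigcup_iT_i$. Lemma 3.1 gives $q_w(n)\ge\binom{2b}{b}^m$. The result follows because $\binom{2b}{b}^{1/(2b+4)}\to2$ as $b\to\infty$. ∎

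## 8 Conclusion

We have measured how far the assumption of a fully defined operator in [9] can be relaxed when the type is known and a solution exists. For $L_2L_1$ and $U_2U_1$, the table can be cut to $n$ fixed rows. For $U_2L_1$ and $L_2U_1$, it can be cut to $\varphi^n$ fixed rows and no further, up to a factor $O(n)$. With three or more approximations, not all of the same kind, at most $n+2$ rows can be discarded in advance. Choosing the rows adaptively gives a polynomial bound only for the types in Corollary 7.1, and the remaining triple types have the exact growth rates $3^{1/6}$ and $3^{1/3}$.

Some questions remain. The family in Lemma 5.1 is obtained at random, and we do not know whether its factor $n$ is needed. We also have not determined the adaptive growth rates of the exponential types of length four or more.
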